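# Provable Escape Times for Randomly Initialized Bregman Methods: A Condition Number Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman gradient, proximal point and two-block alternating methods avoid strict saddles almost surely. These guarantees carry no time bound, and gradient descent can need exponentially many steps. This work shows that one quantity separates fast runs from slow ones: the condition number $\chi$ of the linearized orbit equation. Take a $C^3$ relatively smooth problem in $\mathbb R^N$ and a Gaussian start that falls in an invariant set with bounded derivatives. With high probability, the number $T$ of iterations before the first $\epsilon$-second-order stationary point satisfies $\log\chi\lesssim T\lesssim\epsilon^{-2}\log^2(\chi N/\epsilon)$. The hidden factors are polynomial in the regularity and step-size parameters and the initial gap, and polylogarithmic in the initial variance and the failure probability. No noise is injected, and nothing is assumed about the number of saddles or their spectra. A matrix inequality bounds $\chi$ and thereby certifies polynomial time. We verify such inequalities for weakly coupled polynomial wells and for low-rank matrix recovery with a restricted isometry constant that is inverse polynomial in the rank and condition number. In the latter case, Bregman gradient descent with a suitable kernel and step size converges from a Gaussian start of any scale, in a number of iterations polylogarithmic in the dimension and the scale.

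## 1. Introduction

Consider the problem
$$\operatorname*{minimize}_{z\in\mathbb R^N} f(z),$$
where $f$ is nonconvex and its gradient need not be globally Lipschitz. Call $z$ an *$\epsilon$-second-order stationary point* ($\epsilon$-SOSP) if $\|\nabla f(z)\|\le\epsilon$ and $\nabla^2f(z)\succeq-\sqrt\epsilon\,I$. We ask how long a randomly initialized method takes to reach one.

### 1.1 The Saddle Avoidance Property

Li, Zhu, Tang and Wakin [1] study four methods built from a kernel $h$ and a step size $\eta$. Each iterates a map $z_+=g(z)$. Bregman gradient descent and Bregman proximal point minimization solve
$$\text{(B-GD)}\ \ \nabla h(z_+)=\nabla h(z)-\eta\nabla f(z),\qquad \text{(B-PPM)}\ \ \nabla h(z_+)=\nabla h(z)-\eta\nabla f(z_+).$$
For $z=(x,y)$, the alternating method B-PALM solves
$$\nabla_xh(x_+,y)=\nabla_xh(x,y)-\eta\nabla_xf(x,y),\qquad \nabla_yh(x_+,y_+)=\nabla_yh(x_+,y)-\eta\nabla_yf(x_+,y).$$
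B-PAM evaluates the two gradients of $f$ at $(x_+,y)$ and $(x_+,y_+)$ instead. Extending [2], they prove almost sure convergence to second-order stationary points for coercive, relatively smooth Kurdyka–Łojasiewicz (KL) functions.

This theorem and its recent relatives [3] are asymptotic. Du et al. [4] showed that gradient descent can need exponentially many steps, while the perturbed method of Jin et al. [5] is always fast. For unperturbed methods there are exit times from a single saddle under conditions on the entry point [6], and analyses of particular models [7, 8, 9]. Gilboa, Buchanan and Wright [7] point out that easy problems must have some property that the strict saddle hypothesis misses. This work identifies such a property.

### 1.2 The Condition Number of an Orbit

**Definition 1.1.** Let $z_{k+1}=g(z_k)$ and $\vartheta\in[1,2]$. Define $\mathcal L_T:(\mathbb R^N)^{T+1}\to(\mathbb R^N)^T$ by
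$$(\mathcal L_T\xi)_k=\xi_{k+1}-\vartheta^{-1}Dg(z_k)\xi_k,\qquad 0\le k<T,$$
with Euclidean norms on both spaces. The *condition number* of the orbit is $\chi_T^\vartheta=\max\{1,\|\mathcal L_T^\dagger\|\}$, where $\dagger$ denotes the pseudoinverse. We write $\chi_T$ when $\vartheta=1$.

The operator $\mathcal L_T$ is always onto. The number $\chi_T$ measures how far the whole orbit must move, including its initial point, to absorb errors in the updates.

Extending a solution of $\mathcal L_t^\top\psi=e$ by zeros shows that $\chi_T^\vartheta$ is nondecreasing in $T$. Solving forward from $\xi_0=0$ gives
$$\chi_T^\vartheta\le\Lambda^T\quad\text{if }\|Dg(z_k)\|\le\Lambda\text{ for all }k<T,\text{ where }\Lambda\ge2.\tag{1}$$

The operator $\mathcal L_T$ comes from shadowing theory [10, 11], where its uniform surjectivity expresses transversality of stable and unstable manifolds [12]. It can be controlled by an indefinite quadratic form, in the manner of Lewowicz [13].

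**Lemma 1.2.** *Suppose symmetric matrices $Q(z_k)$ satisfy $\|Q(z_k)\|\le\Gamma$ and*
$$\vartheta^{-2}Dg(z_k)\,Q(z_k)\,Dg(z_k)^\top-Q(z_{k+1})\succeq I\tag{2}$$
*along an orbit. Then $\chi_T^\vartheta\le2\Gamma+1$ for all $T$.*

The proof is in Appendix A. The matrix $Q(z)$ may be singular, and its signature may vary with $z$.

### 1.3 Main Results

Throughout, $z_0\sim\mathcal N(\bar z,s^2I)$ with arbitrary $\bar z$ and $s>0$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $Q[\xi]=\xi^\top Q\xi$.

**Assumption 1.** $f,h\in C^3$, $\nabla^2h\succeq\sigma I$ with $\sigma>0$, $L\nabla^2h\pm\nabla^2f\succeq0$, and $0<\eta<1/L$. For the alternating methods, the matrix inequalities are required only of the two diagonal blocks.

**Assumption 2.** The closed set $\mathcal K$ is mapped into itself by each block update, and $f$ varies by at most $\Delta$ on $\mathcal K$. A number $\beta\ge2$ bounds $\eta$, $1/\eta$, $1/\sigma$ and $1/(1-\eta L)$. It also bounds the operator norms of the second and third derivatives of $f$ and $h$ on a convex set containing all points within distance 1 of $\mathcal K$.

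Under Assumption 1, any compact sublevel set of $f$ satisfies Assumption 2. Let $T_\epsilon\le\infty$ be the first index at which $z_k$ is an $\epsilon$-SOSP.

**Theorem 1.3.** *Run B-GD, B-PPM, B-PALM or B-PAM under Assumptions 1–2, and let $\epsilon,p\in(0,1)$. Outside an event of probability at most $p$, the following holds whenever $z_0\in\mathcal K$. For every $T\ge1$, at most*
$$\frac{\beta^C(1+\Delta)}{\epsilon^2}\log^2\frac{\chi_T\,TN\beta(1+1/s)}{\epsilon p}$$
*of the points $z_0,\dots,z_{T-1}$ fail to be $\epsilon$-SOSPs. In particular, every finite $T$ with $1\le T\le T_\epsilon$ satisfies*
$$\frac{\log\chi_T}{C\log\beta}\ \le\ T\ \le\ \frac{\beta^C(1+\Delta)}{\epsilon^2}\log^2\frac{\chi_T\,N\beta(1+\Delta)(1+1/s)}{\epsilon p}.\tag{3}$$
*If (2) holds on $\mathcal K$ with $\vartheta=1$, then $2\Gamma+1$ may replace $\chi_T$ in the upper bounds.*

| Result | Noise | Objectives | Guarantee |
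|---|---|---|---|
| [1, 2, 3] | none | general | no time bound |
| [5] | injected | Lipschitz gradient and Hessian | $\epsilon^{-2}\log^4N$ |
| [7, 8, 9] | none | particular models | polynomial time |
| Theorem 1.3 | none | Assumptions 1–2 | $\epsilon^{-2}\log^2(\chi N)$ |

Several comments are in order.

First, the two sides of (3) make the hitting time polynomially equivalent to $\log\chi$. The lower bound is just (1), and the content is in the upper bound. It says that exponential ill-conditioning is the only way in which these methods can be slow. Conditioning as poor as $e^{\mathrm{poly}(N)}$ still gives polynomial time.

Second, the theorem needs no KL property, and the saddles may be non-isolated, degenerate and exponentially many. For ordinary gradient descent it gives the complexity of perturbed gradient descent, with different logarithmic factors (Remark 3.5).

Third, the proof shows that the randomness of $z_0$ is still available at every later saddle. It compares two nearby orbits as in [5], uses a logarithmic convexity argument in the style of [14], and shifts sets along a flow as in the stratification method of [15]. The step that appears to be new is to construct this flow in the space of orbits, where its distortion is polynomial in $\chi$ rather than exponential in time.

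Finally, $\chi_T$ depends on the orbit, so an a priori bound needs a further argument such as (2). Section 2 gives two examples. The exponents $C$ are not optimized.

## 2. Stylized Applications

### 2.1 Weakly Coupled Polynomial Wells

Let $\phi$ be a univariate polynomial of even degree $d\ge2$ with positive leading coefficient. Assume its critical points are nondegenerate and lie in $(-b,b)$. Set
$$f(z)=\sum_{i=1}^N\phi(z^{(i)})+w(z),\qquad h(z)=\sum_{i=1}^N h_1(z^{(i)}),\qquad h_1(x)=\frac{x^d}{d}+\frac{x^2}{2}.$$

**Corollary 2.1.** *There are $c_\phi,C_\phi>0$, depending only on $\phi$ and $b$, with the following property. Let $w\in C^3$ satisfy $\|\nabla w\|_\infty\le c_\phi$, $\|\nabla^2w\|\le c_\phi$ and $\|\nabla^3w\|\le1$ everywhere, and let $\eta\le c_\phi$. For each of the four methods, outside an event of probability at most $p$, the condition $z_0\in[-b,b]^N$ implies*
$$T_\epsilon\le C_\phi\,\eta^{-C}N\epsilon^{-2}\log^2\frac{2N(1+1/s)}{\epsilon p}.$$

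The proof is in Appendix B. Such functions can have exponentially many saddles. The corollary shows that weak coupling cannot reproduce the slowdown of [4].

### 2.2 Global Optimality in Low-rank Matrix Recovery

Let $M$ be a symmetric $n\times n$ matrix with $\|M\|=1$ and eigenvalues $m_1\ge\dots\ge m_n$. Fix $r<n$ and assume $m_r>m_\circ:=\max\{m_{r+1},0\}$. Let $X^\star$ be the best positive semidefinite rank-$r$ approximation of $M$. For $U\in\mathbb R^{n\times r}$, consider
$$f(U)=\tfrac12q(UU^\top),\qquad q(X)=\tfrac12\|X-M\|_F^2+e(X),$$
where $e\in C^3$ and $\nabla e(X^\star)=0$. For all symmetric $X,Y_1,Y_2,Y_3$ of rank at most $2r$, assume
$$|\nabla^2e(X)[Y_1,Y_2]|\le\delta\|Y_1\|_F\|Y_2\|_F,\qquad |\nabla^3e(X)[Y_1,Y_2,Y_3]|\le\rho\prod_i\|Y_i\|_F.$$
Noiseless matrix sensing with rank-$4r$ restricted isometry constant $\delta$ is the case $M=X^\star$, $\rho=0$. The symmetric regularized problem in the experiments of [1] has $e=0$ after rescaling.

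Define
$$\mathcal D=\{\pm a\pm a':a,a'\in\operatorname{spec}(M)\cup\{0\}\},\qquad\gamma=\max_{0\le\theta\le m_r-m_\circ}\operatorname{dist}(\theta,\mathcal D)>0.$$

**Theorem 2.2.** *There are absolute constants $c,C,C'$ such that the following holds. Let $\delta\le c\min\{\gamma^2,\gamma/\sqrt r\}$. Run B-GD with*
$$h(U)=\tfrac\alpha4\|U\|_F^4+\tfrac12\|U\|_F^2,\qquad0<\alpha\le c(\gamma/r)^C,\qquad0<\eta\le\alpha/8,$$
*from $U_0\sim\mathcal N(\bar U,s^2I)$. Then, with probability at least $1-p$, we have $\|U_kU_k^\top-X^\star\|_F\le\epsilon$ for all*
$$k\ge\Big(\frac{1+\rho}{\eta}\Big)^{C'}\Big[\log^2\frac{n(2+\|\bar U\|+s+1/s)}{p}+\log\frac1\epsilon\Big].$$

The proof is in Appendix C. The kernel and step size do not depend on $n$ or on the initialization. With the largest admissible $\alpha$ and $\eta$, the prefactor is polynomial in $r$, $1/\gamma$ and $\rho$.

Suppose $M=X^\star$ has condition number $\kappa$. At most $r(r-1)/2$ points of $\mathcal D$ lie in $(0,m_r)$, so $\gamma\ge1/(2\kappa r^2)$ and $\delta\le c\kappa^{-2}r^{-4}$ suffices. If $\kappa\le3/2$, then $\theta=1/2$ gives $\gamma\ge1/6$, and $\delta\le c/\sqrt r$ suffices. By comparison, [9] allows $\delta\le c\kappa^{-2}r^{-1/2}$ for least squares, but needs an initial scale that is exponentially small in $\kappa$.

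## 3. Convergence Analysis

### 3.1 Main Ingredient: Descent Maps

Let $g\in C^2$, and let $\mathcal K\subset\mathcal K_0$ be closed sets that $g$ maps into themselves. The larger set is needed only for Theorem 2.2. Let $\Lambda_0\ge\Lambda\ge2$, and assume the following.

**(C1)** Every orbit in $\mathcal K$ has $\sum_k\|z_{k+1}-z_k\|^2\le\Sigma$.

**(C2)** The norms $\|Dg\|$ and $\|D^2g\|$ are at most $\Lambda$ within distance $1/\Lambda$ of $\mathcal K$, and at most $\Lambda_0$ within distance $1/\Lambda_0$ of $\mathcal K_0$.

**(C3)** Within distance $1/\Lambda$ of $\mathcal K$ there is a $C^1$ field $G$ of symmetric matrices with
$$\Lambda^{-1}I\preceq G\preceq\Lambda I,\qquad\|DG\|\le\Lambda,\qquad\|G\,Dg-Dg^\top G\|\le\Lambda\|g(z)-z\|.$$

Put $R(z,\xi)=\|Dg(z)\xi\|_{G(z)}/\|\xi\|_{G(z)}$ and $\mu(z)=\max_{\xi\ne0}R(z,\xi)$.

**Theorem 3.1.** *Assume (C1)–(C3), and let $\vartheta\in[1,2]$ and $\lambda,p\in(0,1]$. Outside an event of probability at most $p$, if $z_0\in\mathcal K_0$, then for every $T\ge1$,*
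$$\#\{k<T:z_k\in\mathcal K,\ \mu(z_k)\ge\vartheta+\lambda\}\le\frac{C\ell}{\lambda}+\frac{\Lambda^C\Sigma\,\ell^2}{\lambda^4},\qquad\ell=\log\frac{\chi_T^\vartheta\,TN\Lambda_0(1+1/s)}{\lambda p}.$$

### 3.2 Persistence of Expansion

The *length* of an orbit segment is the sum of the norms of its steps. Set $r_0=\lambda\Lambda^{-C_0}$, where $C_0$ is a large absolute constant.

**Lemma 3.2.** *Let $(z_k)_{k=0}^\tau$ and $(z_k')_{k=0}^\tau$ be orbit segments in $\mathcal K$, each of length at most $r_0$, with $\|z_0'-z_0\|\le r_0$. Either let $\xi_k=z_k'-z_k$, or let $z_k'=z_k$ and $\xi_{k+1}=Dg(z_k)\xi_k$. Suppose $\xi_0\neq0$ and $R(z_0,\xi_0)\ge\vartheta+a$ with $a\ge\lambda/2$. Then*
$$R(z_k,\xi_k)\ge\vartheta+a-\tfrac\lambda8\quad(k<\tau),\qquad\|\xi_k\|\ge\Lambda^{-1}\big(\vartheta+a-\tfrac\lambda8\big)^{k-j}\|\xi_j\|\quad(j\le k\le\tau).$$

*Proof.* Put $d_k=\|z'_k-z_k\|\le3r_0$ and $l_k=\|z_{k+1}-z_k\|+\|z'_{k+1}-z'_k\|$. Let $J_k$ and $G_k$ be the averages of $Dg$ and $G$ over the segment $[z_k,z_k']$. Then $\xi_{k+1}=J_k\xi_k$, and both averages change by at most $\Lambda l_k$ in one step.

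On this segment, $\|g(z)-z\|\le l_k+\Lambda d_k^2$. The average of $G\,Dg$ differs from $G_kJ_k$ by at most $\Lambda^2d_k^2$. Hence (C3) gives
$$\|J_k^\top G_{k+1}-G_kJ_{k+1}\|\le\Lambda^C(l_k+d_k^2).$$
Let $n_k=\|\xi_k\|_{G_k}$. Since $n_{k+1}^2=\xi_k^\top J_k^\top G_{k+1}\xi_{k+1}$, the Cauchy–Schwarz inequality yields
$$n_{k+1}^2\le n_kn_{k+2}+\Lambda^C(l_k+l_{k+1}+d_k^2)\,n_kn_{k+1}.$$
The ratios $a_k=n_{k+1}/n_k$ therefore satisfy
$$a_{k+1}\ge a_k-\Lambda^C(l_k+l_{k+1}+d_k^2).\tag{4}$$
Also $|a_k-R(z_k,\xi_k)|\le\Lambda^Cr_0\le\lambda/32$.

We show by induction that $a_k\ge\vartheta+a-\lambda/16$. If this holds up to index $k$, then $d_j\le3\Lambda r_0(1+\lambda/4)^{j-k}$ for $j\le k$. So $\sum_{j\le k}d_j^2\le C\Lambda^2r_0^2/\lambda$. The accumulated loss in (4) is then at most $\Lambda^C(r_0+r_0^2/\lambda)\le\lambda/32$, which closes the induction. Both claims follow. ∎

### 3.3 Anti-concentration from the Initialization

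Define
$$P(z)=Dg(z)^\top G(z)Dg(z)-(\vartheta+\lambda/2)^2G(z).$$
For $\xi\ne0$, the inequality $P(z)[\xi]\ge0$ means that $R(z,\xi)\ge\vartheta+\lambda/2$.

**Lemma 3.3.** *Fix $t\ge1$, $\omega>0$ and $\Xi\ge\max\{N(t+1),\Lambda_0,1/r_0,1/s\}$. Let $A\subset\mathcal K_0$ be closed. Suppose every $z_0\in A$ satisfies $\|z_0-\bar z\|\le s\Xi$, $z_t\in\mathcal K$, and:*

*(a) $\chi_t^\vartheta\le\Xi$;*

*(b) some $\xi\in\ker\mathcal L_t$ with $\|\xi\|\le1$ has $P(z_t)[\xi_t]\ge1/\Xi$;*

*(c) if $z_0'\in A$, $\|z_t'-z_t\|\le r_0$ and $P(z_t)[z_t'-z_t]\ge0$, then $\|z_t'-z_t\|\le\omega$.*

*Then $\mathbb P(z_0\in A)\le\Xi^C\omega$.*

*Proof.* **(1) Constructing vector fields tangent to the set of orbits.** Encode an arbitrary sequence $(z_0,\dots,z_t)$ by $w_k=\vartheta^{t-k}z_k$, so that $w\in\mathbb R^m$ with $m=N(t+1)$. Orbits are the zeros of
$$\Phi(w)_k=w_{k+1}-\vartheta^{t-k-1}g(\vartheta^{k-t}w_k),\qquad 0\le k<t,$$
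and $D\Phi=\mathcal L_t$ at an orbit.

Let $\Omega$ be the union of the open balls of radius $\Xi^{-3}$ around the orbits that start in $A$. On $\Omega$ we have $\|D^2\Phi\|\le\Lambda_0$, so (a) gives $\|D\Phi^\dagger\|\le2\Xi$. The orthogonal projector $\Pi(w)$ onto $\ker D\Phi(w)$ is therefore $C^1$, with $\|D\Pi\|\le4\Xi\Lambda_0$.

Let $\mathcal B(w)$ be the block matrix whose only nonzero block is the last diagonal one, equal to $P(w_t)$. Put
$$\mathcal A=\Pi\mathcal B\Pi,\qquad V_j=(\mathcal A_+)^2e_j\quad(1\le j\le m).$$
Here $\mathcal A_+$ is the positive part of $\mathcal A$, and the $e_j$ are the coordinate vectors. The scalar function $x\mapsto x_+^2$ is $C^1$. By the Daleckii–Krein formula [16, Theorem V.3.3], the corresponding matrix function is $C^1$, with derivative at most $2\|\mathcal A\|$ in Frobenius norm. Consequently, on $\Omega$,
$$D\Phi\,V_j=0,\qquad\|V_j\|,\ \|DV_j\|,\ |\operatorname{div}V_j|\le\Xi^C.$$

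At an orbit starting in $A$, condition (b) gives $\lambda_{\max}(\mathcal A)\ge1/\Xi$. Hence
$$\sum_jV_j^\top\mathcal BV_j=\operatorname{tr}\mathcal A_+^5\ge\Xi^{-5}.$$
So $A$ is the union of the closed sets $A_j\subset A$ on which $P(z_t)[(V_j)_t]\ge\Xi^{-6}$.

**(2) Showing that the flow nearly preserves probability.** The map $w\mapsto(w_0,\Phi(w))$ is a $C^2$ diffeomorphism. Its Jacobian matrix is block triangular with identity blocks on the diagonal. It therefore preserves volume and divergences.

In these coordinates $V_j$ has the form $(v_j,0)$. Its flow thus maps orbits to orbits, and induces a local flow $\varphi_u$ on initial points whose divergence equals $\operatorname{div}V_j$. Passing from $w_0$ to $z_0=\vartheta^{-t}w_0$ preserves the divergence and does not increase the speed. Within distance 1 of $A$, the Gaussian log-density has gradient at most $2\Xi^2$.

Take $u_0=\Xi^{-C}$ with $C$ large. For $0\le u\le u_0$, the flow is defined on $A_j$, its Jacobian is at least $1/2$, and it changes the density by a factor of at most 2. Hence
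$$\mathbb P(\varphi_u(A_j))\ge\mathbb P(A_j)/4.\tag{5}$$

**(3) Showing that many translates are disjoint.** Let $z_0\in A_j$ and $z_0'=\varphi_u(z_0)$ with $0<u\le u_0$. Then
$$z_t'-z_t=u\,(V_j)_t+O(\Xi^Cu^2).$$
After enlarging the exponent in $u_0$, the definition of $A_j$ gives
$$P(z_t)[z_t'-z_t]\ge0,\qquad \Xi^{-C}u\le\|z_t'-z_t\|\le r_0.$$
By (c), $z_0'\in A$ is possible only if $u\le u_1:=\Xi^C\omega$.

The sets $\varphi_{2iu_1}(A_j)$, for integers $i$ with $0\le2iu_1\le u_0$, are therefore pairwise disjoint. With (5) this gives $\mathbb P(A_j)\le8u_1/u_0$. Summing over $j$ completes the proof. ∎

### 3.4 Proof of Theorem 3.1

With probability at least $1-p/2$, we have $\|z_0-\bar z\|\le s\sqrt{2N/p}$. For integers $k\ge0$ and $b\ge1$, put
$$\Theta=\frac{e^b(k+1)N\Lambda_0(1+1/s)}{\lambda p},\qquad\tau_i=\Big\lceil\frac{C_i\log\Theta}{\lambda}\Big\rceil\ \ (i=1,2),\qquad t=k+\tau_1.$$
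The absolute constants $C_1$ and $C_2$ are chosen below, in that order. Let $A_{k,b}$ be the closed set of $z_0\in\mathcal K_0$ in the above ball such that:

- $z_k\in\mathcal K$ and $\mu(z_k)\ge\vartheta+\lambda$;
- $\chi_t^\vartheta\le e^b$;
- the segment $z_k,\dots,z_{t+\tau_2}$ has length at most $r_0$.

We apply Lemma 3.3 to this set with $\Xi=\Theta^C$. Condition (a) is immediate.

**(1) Showing condition (b).** Choose $\zeta_k$ maximizing $R(z_k,\cdot)$, propagate it by $Dg$, and normalize so that $\|\zeta_t\|=1$. Lemma 3.2 gives $R(z_t,\zeta_t)\ge\vartheta+7\lambda/8$. Hence $P(z_t)[\zeta_t]\ge3\lambda/(4\Lambda)$.

Define $\tilde\zeta_j=\vartheta^{t-j}\zeta_j$ for $k\le j\le t$, and $\tilde\zeta_j=0$ for $j<k$. The same lemma gives $\|\tilde\zeta_j\|\le\Lambda(1+\lambda/3)^{j-t}$. The only possible nonzero entry of $\mathcal L_t\tilde\zeta$ is $\tilde\zeta_k$. So the projection $\xi$ of $\tilde\zeta$ onto $\ker\mathcal L_t$ satisfies
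$$\|\xi\|\le C\Lambda\lambda^{-1/2},\qquad\|\xi-\tilde\zeta\|\le e^b\Lambda(1+\lambda/3)^{-\tau_1}.$$
For $C_1$ large, $P(z_t)[\xi_t]\ge\lambda/(2\Lambda)$. Normalizing $\xi$ gives (b).

**(2) Showing condition (c).** Take two distinct points $z_t,z_t'$ as in (c). Their orbits remain within distance $3r_0\le1$ of each other for $\tau_2$ further steps. Lemma 3.2 with $a=\lambda/2$ gives (c) with $\omega=\Lambda(1+3\lambda/8)^{-\tau_2}$.

For $C_2$ large, Lemma 3.3 now yields $\mathbb P(A_{k,b})\le\Theta^{-2}$. These bounds sum over $k$ and $b$ to less than $p/2$.

**(3) Counting the unstable iterates.** Suppose $z_0\in\mathcal K_0$ lies in the ball and in no $A_{k,b}$. Given $T$, take $b=\max\{1,\lceil\log\chi_T^\vartheta\rceil\}$. Let $\tau\le C\ell/\lambda$ be the largest value of $\tau_1+\tau_2$ over $k<T$.

If $k\le T-\tau$ is one of the indices being counted, then $z_k,\dots,z_{k+\tau}$ has length greater than $r_0$. By Cauchy–Schwarz,
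$$\sum_{j=k}^{k+\tau-1}\|z_{j+1}-z_j\|^2\ge r_0^2/\tau.$$
Each step occurs in at most $\tau$ of these sums. By (C1), the count is at most $\tau+\tau^2\Sigma/r_0^2$. ∎

### 3.5 Convergence Analysis of B-GD, B-PPM, B-PALM and B-PAM

The Jacobians of the alternating methods are not symmetric. The next lemma supplies a metric in which they are self-adjoint at fixed points. It was suggested by the symmetric matrix pencil used in [1].

**Lemma 3.4.** *Under Assumptions 1–2, each method satisfies (C1)–(C3) with $\mathcal K_0=\mathcal K$, $\Lambda_0=\Lambda=\beta^C$ and $\Sigma=\beta^C\Delta$. On $\mathcal K$ we have $\|\nabla f(z)\|\le\beta^C\|g(z)-z\|$. If $z\in\mathcal K$ and $\lambda_{\min}(\nabla^2f(z))\le-\nu\le0$, then*
$$\mu(z)\ge1+\eta\nu/\|G(z)\|-\beta^C\|g(z)-z\|.\tag{6}$$

*Proof.* The subproblems are strongly convex, so $g$ is well defined, and it is $C^2$ by the implicit function theorem. The sufficient decrease lemmas of [1, §1] give
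$$f(z)-f(g(z))\ge\tfrac\sigma2\big(\tfrac1\eta-L\big)\|g(z)-z\|^2,$$
which implies (C1). The gradient bound follows from the equations defining $g$.

Let $F=\nabla^2f(z)$, and let $H_1,H_2$ be the diagonal blocks of $\nabla^2h(z)$. Set
$$(A_i,K_i)=\begin{cases}(H_i,\ H_i-\eta F_{ii})&\text{for B-GD and B-PALM},\\(H_i+\eta F_{ii},\ H_i)&\text{for B-PPM and B-PAM}.\end{cases}$$
These matrices are at least $(1-\eta L)\sigma I$. Define
$$J=\begin{bmatrix}A_1&0\\\eta F_{21}&A_2\end{bmatrix}^{-1}\begin{bmatrix}K_1&-\eta F_{12}\\0&K_2\end{bmatrix},\qquad G=\begin{bmatrix}K_1&0\\0&A_2\end{bmatrix}.$$
For B-GD and B-PPM, omit the second block.

Implicit differentiation gives $Dg$ in the same form as $J$, with two changes. The entries are evaluated at $z$, $(x_+,y)$ or $g(z)$, and the off-diagonal blocks also contain differences of the mixed Hessian of $h$ between these points. Thus each block update has first and second derivatives at most $\beta^C$, as long as these points lie within distance 1 of $\mathcal K$. By invariance of $\mathcal K$ and continuity, they do so whenever $z$ is within distance $\beta^{-C}$ of $\mathcal K$. This proves (C2), and it shows that
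$$\|Dg(z)-J(z)\|\le\beta^C\|g(z)-z\|.$$

With $Z=\begin{bmatrix}K_1&-\eta F_{12}\end{bmatrix}$, direct multiplication gives
$$GJ=Z^\top A_1^{-1}Z+\operatorname{diag}(0,K_2).$$
This matrix is symmetric, which proves (C3).

Finally, let $\xi=(u,v)$. The inequality $(Z\xi)^\top A_1^{-1}(Z\xi)\ge2u^\top Z\xi-u^\top A_1u$ and the identity $A_i-K_i=\eta F_{ii}$ give $GJ-G\succeq-\eta F$. Since $R(z,\xi)\ge\xi^\top G\,Dg\,\xi/G[\xi]$, we obtain (6). ∎

*Proof of Theorem 1.3.* By (C1), at most $\beta^C\Delta\epsilon^{-2}$ steps are longer than $\epsilon\beta^{-C}$. Take the last exponent large. At every other index, $\|\nabla f(z_k)\|\le\epsilon$. If such an iterate is not an $\epsilon$-SOSP, then (6) gives $\mu(z_k)\ge1+\lambda$ with $\lambda=\beta^{-C}\sqrt\epsilon$. Theorem 3.1 with $\vartheta=1$ bounds the number of these indices.

For $T\le T_\epsilon$, all $T$ iterates are counted. The upper bound in (3) follows because, for $A\ge1$ and $B\ge2$, the inequality $T\le A\log^2(BT)$ implies $T\le CA\log^2(AB)$. The lower bound is (1), and the last claim is Lemma 1.2. ∎

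**Remark 3.5.** Suppose $f\in C^3$ with $\|\nabla^2f\|\le L$ and $\|\nabla^3f\|\le\rho$ everywhere. Let $\mathcal K=\{f\le\inf f+\Delta\}$, and run gradient descent with step $1/L$. Measure lengths in units of $L/\rho$. Then (C1)–(C3) hold with $G=I$, $\Lambda=2$ and $\Sigma=2\Delta\rho^2/L^3$.

For $\epsilon\le L^2/\rho$, apply Theorem 3.1 with $\vartheta=1$ and $\lambda=\sqrt{\rho\epsilon}/L$. The number of iterates with $\|\nabla f\|>\epsilon$ or $\lambda_{\min}(\nabla^2f)<-\sqrt{\rho\epsilon}$ is
$$O\big(L\Delta\epsilon^{-2}\ell^2+L(\rho\epsilon)^{-1/2}\ell\big).$$
The leading factor $L\Delta\epsilon^{-2}$ is the one obtained with injected noise in [5].

## Appendix A. Proof of Lemma 1.2

Let $\psi=(\psi_1,\dots,\psi_T)$, $\psi_0=0$ and $e=\mathcal L_T^\top\psi$. Then $\vartheta^{-1}Dg(z_k)^\top\psi_{k+1}=\psi_k-e_k$ for $k<T$, and $e_T=\psi_T$. Write $Q_k=Q(z_k)$. By (2),
$$\|\psi_{k+1}\|^2\le Q_k[\psi_k-e_k]-Q_{k+1}[\psi_{k+1}].$$
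Summing over $k$ gives
$$\|\psi\|^2\le\sum_{k=0}^T\big(Q_k[\psi_k-e_k]-Q_k[\psi_k]\big)\le\Gamma\big(2\|\psi\|\|e\|+\|e\|^2\big).$$
Hence $\|\psi\|\le(2\Gamma+1)\|\mathcal L_T^\top\psi\|$. ∎

## Appendix B. Proof of Corollary 2.1

Here constants may depend on $\phi$ and $b$. Since $|\phi''|\le Ch_1''$, Assumption 1 holds for small $\eta$. In each method, a coordinate is updated by
$$h_1'(x_+)=h_1'(x)-\eta\phi'(\hat x)-\eta u,$$
where $\hat x$ is $x$ or $x_+$. The number $u$ is a partial derivative of $w$, evaluated at $z$, at the intermediate point or at $g(z)$.

The functions $h_1'\pm\eta\phi'$ are increasing, and $\pm\phi'(\pm b)>c_\phi\ge|u|$ for small $c_\phi$. So $\mathcal K=[-b,b]^N$ is invariant. Assumption 2 holds with $\Delta\le CN$ and $\beta=C/\eta$.

Put $v=-\phi'/h_1''$ and $a(x)=v'(x)-Kv(x)^2\int_0^xv$. Then
$$2v'a-va'=2v'^2-vv''+Kv^4.$$
Since $v'\ne0$ at the zeros of $v$, a large constant $K$ makes this at least some $a_0>0$ on $[-b,b]$.

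The update equation and the bounds on $w$ give, on $\mathcal K$,
$$\max_i\big|g(z)^{(i)}-z^{(i)}-\eta v(z^{(i)})\big|+\big\|Dg(z)-I-\eta\operatorname{diag}v'(z^{(i)})\big\|\le C\eta(\eta+c_\phi).$$
So $Q(z)=\operatorname{diag}a(z^{(i)})$ satisfies
$$Dg\,Q\,Dg^\top-Q\circ g\succeq\eta\big(a_0-C(\eta+c_\phi)\big)I\succeq\tfrac12\eta a_0I$$
for small $c_\phi$. A multiple of $Q$ satisfies (2) with $\vartheta=1$ and $\Gamma=C/\eta$. Now apply Theorem 1.3. ∎

## Appendix C. Proof of Theorem 2.2

Choose $\theta$ attaining the maximum that defines $\gamma$. Both $0$ and $m_r-m_\circ$ lie in $\mathcal D$, so
$$\gamma\le\theta\le m_r-m_\circ-\gamma.$$
Write $X=UU^\top$, $W=U^\top U$, $E=\nabla e(X)$, $\tilde M=M-E$ and $F=\nabla^2f(U)$. Then
$$\nabla f=(X-\tilde M)U,\qquad\|E\|\le\delta\|X-X^\star\|_F\le\tfrac1{10}(\|X\|+1).$$

**(1) Showing that the iterates enter a bounded set.** We have $\|F\|\le4(1+\|U\|_F^2)$. So Assumption 1 holds with $\sigma=1$, $L=4/\alpha$ and $\eta L\le1/2$.

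Let $\hat U=\nabla h(U)=(1+\alpha\|U\|_F^2)U$ and $\tilde\eta=\eta/(1+\alpha\|U\|_F^2)$. The update is
$$\hat U_+=(I-\tilde\eta X+\tilde\eta\tilde M)\hat U.$$
Since $\tilde\eta\|X\|\le1/8$, we have $\|(I-\tilde\eta X)\hat U\|=(1-\tilde\eta\|X\|)\|\hat U\|$. Therefore
$$\|\hat U_+\|\le\big(1-\tilde\eta(0.9\|X\|-1.1)\big)\|\hat U\|.$$
Using $\alpha r\le1/100$ and treating $\|X\|\ge2$ and $\|X\|<2$ separately, we get
$$\|\hat U_+\|\le\max\{2,(1-\eta/2)\|\hat U\|\}.$$

Thus $\mathcal K=\{\|\hat U\|\le2\}$ and $\mathcal K_0=\{\|\hat U\|\le R_0\}$ are invariant, where
$$R_0=\big(n(2+\|\bar U\|+s)/p\big)^C.$$
With probability at least $1-p/2$ we have $U_0\in\mathcal K_0$. The orbit then lies in $\mathcal K$ from time $T_1=\lceil2\eta^{-1}\log R_0\rceil$ onward. On $\mathcal K$ we have $\|U\|\le2$ and $\|E\|\le5\delta\sqrt r\le\gamma/100$.

Put $\beta=C(1+\rho)/\eta$, so that $r/\gamma\le\beta$. Lemma 3.4, applied to both sets, gives (C1)–(C3) with $\Lambda,\Sigma\le\beta^C$ and $\Lambda_0\le(\beta R_0)^C$.

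We also need a global bound on $Dg^{-1}=(\nabla^2h(U)-\eta F)^{-1}\nabla^2h(U_+)$. The update gives $\|\hat U_+\|_F\le2\|\hat U\|_F$, hence $\|U_+\|_F\le2\|U\|_F$. It follows that $\|Dg^{-1}\|\le24$ everywhere.

**(2) Showing the matrix inequality.** Consider the Euclidean gradient flow and its adjoint equation at a point of $\mathcal K$:
$$\dot U=\tilde MU-UW,\qquad\dot\psi=F\psi=(X-\tilde M)\psi+\psi W+U\psi^\top U+YU,$$
where $Y=\nabla^2e(X)[\psi U^\top+U\psi^\top]$. Introduce
$$B=\psi U^\top,\qquad\Omega=U^\top\psi,\qquad A=\Omega-\Omega^\top,\qquad K=U(\Omega+\Omega^\top)U^\top.$$
Then $\|YU\|_F\le C\delta\|B\|_F$. Differentiation gives $\dot\Omega=\Omega W+W\Omega^\top+U^\top YU$, which is symmetric. We obtain
$$\begin{aligned}\dot\psi&=-\tilde M\psi+(B+2B^\top)U+UA+YU,\\\dot B&=B\tilde M-\tilde MB+K+YX,\\\dot K&=\tilde MK+K\tilde M+U(AW-WA)U^\top+2XYX,\\\dot A&=0.\end{aligned}$$
When $e=0$, this system is triangular and its diagonal blocks do not depend on $U$.

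Let $Z=(\psi,bB,b^2K,b^3A)$ with $b=C/\gamma$. Then
$$\dot Z=\mathcal MZ+\mathcal R,\qquad \mathcal M(\psi,B,K,A)=(-M\psi,\ BM-MB,\ MK+KM,\ 0),$$
where
$$\|\mathcal R\|\le C(\|E\|+1/b+\delta b)\|Z\|\le\tfrac\gamma2\|Z\|.$$
The last inequality uses the assumption on $\delta$. The operator $\mathcal M$ is self-adjoint with spectrum in $\mathcal D=-\mathcal D$. Hence $|\mathcal M+\theta I|\succeq\gamma I$. Define
$$Q(U)[\psi]=-\gamma^{-1}\langle Z,\operatorname{sign}(\mathcal M+\theta I)Z\rangle.$$
Then $\frac d{dt}Q[\psi]+2\theta Q[\psi]\le-\|Z\|^2\le-\|\psi\|_F^2$. Equivalently,
$$FQ+QF-DQ[\nabla f]+2\theta Q\preceq-I.\tag{7}$$

The form $Q$ is polynomial in $U$. It and its first two derivatives are at most $C\gamma^{-7}$ on $\{\|U\|\le3\}$. On $\mathcal K$, the B-GD equation gives
$$\|g(U)-U+\eta\nabla f\|_F+\|Dg-I+\eta F\|\le C\alpha\eta r^{3/2}.$$
Put $\vartheta=1+\eta\theta$. Taylor expansion and (7) show that
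$$\vartheta^{-2}Dg\,Q\,Dg^\top-Q\circ g\succeq\eta\big(1-C(r/\gamma)^C(\alpha+\eta)\big)I\succeq\tfrac\eta2I.$$
So (2) holds on $\mathcal K$ with $\Gamma\le\beta^C$.

To solve $\mathcal L_T\xi=e$, first apply Lemma 1.2 to the part of the orbit after time $T_1$. Then extend the solution backward by $\xi_k=\vartheta Dg(U_k)^{-1}(\xi_{k+1}-e_k)$. This gives
$$\log\chi_T^\vartheta\le C(T_1+\log\beta)\quad\text{for all }T.$$

**(3) Showing that an iterate with little negative curvature is reached.** Here $G=\nabla^2h-\eta F$, so $\|G\|\le1+C\alpha r$ on $\mathcal K$. Suppose an iterate in $\mathcal K$ has a step shorter than $\beta^{-C}$ and satisfies $\lambda_{\min}(F)<-\theta-\gamma/2$. Then (6) gives $\mu\ge\vartheta+\eta\gamma/8$.

Apply Theorem 3.1 with $\lambda=\eta\gamma/8$ and failure probability $p/2$, and bound the number of longer steps by (C1). Some iterate with index at most $\beta^C\log^2(R_0(1+1/s))$ then satisfies
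$$U\in\mathcal K,\qquad\|\nabla f\|_F\le c\gamma^4,\qquad F\succeq-(\theta+\gamma/2)I.\tag{8}$$

**(4) Showing that (8) leads to linear convergence.** Write $\varepsilon=\|\nabla f\|_F$. Let $\Pi$ project onto the top $r$ eigenvectors of $\tilde M$. After a right rotation, the columns $u_j$ of $U$ are orthogonal, with squared norms $w_1\ge\dots\ge w_r$. The $j$th column of $\nabla f$ is then $(w_jI-\tilde M)u_j$.

We claim that (8) implies
$$w_r\ge m_\circ+\gamma/4.\tag{9}$$
If not, then $\lambda_r(\tilde M)-w_r\ge\theta+0.74\gamma$, and so $\|\Pi u_r\|\le2\varepsilon/\gamma$. Choose a unit vector $v\in\operatorname{range}\Pi$ orthogonal to $u_1,\dots,u_{r-1}$. Then
$$F[ve_r^\top]\le w_r-v^\top\tilde Mv+2(v^\top u_r)^2+8\delta<-\theta-\gamma/2,$$
which contradicts (8).

Now take any $U\in\mathcal K$ satisfying (9). The formula for the columns of $\nabla f$ gives $\|(I-\Pi)U\|_F\le5\varepsilon/\gamma$. The projector $\Pi_U$ onto the range of $U$ therefore satisfies $\|\Pi_U-\Pi\|_F\le C\varepsilon\gamma^{-3/2}$. Since $X-\tilde M\Pi_U=\nabla f\,U^\dagger$, we get
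$$\|X-\tilde M\Pi\|_F\le C\varepsilon\gamma^{-3/2}.$$
The Davis–Kahan theorem [16, §VII.3] gives
$$\|\tilde M\Pi-X^\star\|_F\le C\sqrt r\,\|E\|/\gamma\le\tfrac12\|X-X^\star\|_F.$$
Consequently, (9) implies
$$\|X-X^\star\|_F\le C\gamma^{-3/2}\|\nabla f\|_F.\tag{10}$$

Let $\Pi_\perp$ project onto $\ker X^\star$. The matrix $X^\star$ is a best rank-$r$ approximation of $X^\star+m_r\Pi_\perp$. Hence
$$0\le2m_r\langle\Pi_\perp,X\rangle\le\|X-X^\star\|_F^2.$$
Put $f^\star=q(X^\star)/2$. Then
$$2(f-f^\star)=\tfrac12\|X-X^\star\|_F^2-\langle M-X^\star,X\rangle+e(X)-e(X^\star).$$
Using $-\Pi_\perp\preceq M-X^\star\preceq m_\circ\Pi_\perp$ and $m_r-m_\circ\ge2\gamma$, we obtain
$$\tfrac\gamma4\|X-X^\star\|_F^2\le f-f^\star\le\gamma^{-1}\|X-X^\star\|_F^2.\tag{11}$$

By (10) and (11), condition (9) implies $f-f^\star\le C\gamma^{-4}\|\nabla f\|_F^2$. The iterate in (8) thus has $f-f^\star\le\gamma^3/4$, and so do all later iterates. By (11) they satisfy $\|X-X^\star\|_F\le\gamma$, and hence (9).

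On $\mathcal K$, each step decreases $f$ by at least $c\eta\|\nabla f\|_F^2$. So from then on $f-f^\star$ contracts by the factor $1-c\eta\gamma^4$ at every step. Together with (11), this proves the theorem. ∎
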